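\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\Ob}{\mathcal O}
\newcommand{\Hd}{\mathbf H_d}
\newcommand{\HV}{\mathbf H_V}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cond}{cond}

\title{Mean Curvature Separates Linear from Exponential Worst-Case Travel Time in Penalty-Based Obstacle Avoidance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth reactive obstacle avoidance is usually certified by almost global convergence, which gives no bound on travel time. We study the travel time of the Safe Penalty-based Feedback (SPF) of Smaili and Berkane, for a velocity-controlled robot among smooth, separated obstacles of bounded geometry. Suppose that, near the undesired equilibria, the mean curvature of the obstacle exceeds that of the potential level set by a fixed margin. Then a random start of bounded density within distance $D$ reaches a fixed neighborhood of the goal in time $O(1+D+\log(1/\delta))$ with probability at least $1-\delta$. The bound holds for any number of obstacles, even if they move and deform sufficiently slowly. Without the mean-curvature inequality, in dimension $n\ge3$, $m$ congruent obstacles satisfying the one-direction curvature condition of Smaili and Berkane can delay a ball of initial positions of fixed radius for a time exponential in $m$, with $D=O(m)$. This lower bound holds for every nondegenerate, isotropic, $\mathcal C^2$ descent filter that senses only distance and bearing. It also holds for the standard control barrier function filter among sufficiently large disks in the plane. A closed-form reweighting of SPF, which also senses curvature, recovers the linear bound under a uniform one-direction condition. Finally, for $n\ne4$ and a connected static free space with compact boundary, we characterize topologically when some globally stabilizing potential satisfies the one-direction condition. In $\R^3$, this happens exactly when every obstacle is a handlebody.
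\end{abstract}

\section{Introduction}
\subsection{Motivation}
A smooth feedback that steers around obstacles generally has undesired equilibria \cite{KR}. The customary guarantee is therefore almost global asymptotic stability (AGAS), obtained by making these equilibria unstable. This does not say how long the robot lingers near them, whether delays compound from one obstacle to the next, or whether convergence survives when the obstacles move.

Smaili and Berkane \cite{SB} introduced SPF, a smooth closed-form filter that uses the distance and bearing to the nearest obstacle. Their convergence condition is very weak: at each undesired equilibrium, the obstacle must be more curved than the level set of the potential in just one tangent direction. They leave open how to handle moving obstacles and how to reshape the potential when the condition fails. We ask which curvature condition gives a usable travel time, and when the one-direction condition can be met at all.

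\subsection{Related Work}
Curvature comparisons underlie the AGAS results in \cite{AK,PKR}, and a one-direction condition appears for navigation functions in \cite{FK}. These results are asymptotic. Switching laws handle general convex obstacles \cite{SPT} and moving planar obstacles \cite{MHS}, and arrival times can be prescribed when a map is available \cite{Vro}. Filters defined by a control barrier function and a quadratic program (CBF-QP) \cite{Ames} also create undesired equilibria \cite{Reis}. One eigenvalue there is the negative of the barrier gain \cite{Mestres}. We know of no earlier travel-time bound for these filters or for SPF that is uniform in the number of obstacles.

Our upper bound uses Rantzer's density method \cite{Rantzer}. It was applied to navigation functions in \cite{LJ} and, with a purpose-built controller, to almost-everywhere convergence among moving obstacles in \cite{NMV}. Angeli \cite{Angeli} observed that saddles of negative divergence obstruct the method.

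Our lower bound uses the geometric growth of sojourn times familiar from heteroclinic cycles \cite{ML}. Du et al.\ \cite{Du} used it to make gradient descent exponentially slow in the dimension. Here the dimension, potential, controller and obstacle shape are fixed, and only the placement of the obstacles is chosen. Hessian information has been used to escape saddles in unconstrained optimization \cite{PMR,Mudrik}.

Known topological obstructions to safe feedback include those of \cite{KK}. Our existence result rests on work of Lawson and Michelsohn \cite{LM} and Wall \cite{Wall}. Its converse is related to Morton's unknotting criterion for surfaces \cite{Morton}.

\subsection{Contributions and Organization of the Paper}
We obtain four results for a single integrator.
\begin{enumerate}
\item Under bounded geometry and a uniform mean-curvature condition, SPF has linear travel time with high probability, also among slowly moving obstacles. A curvature-weighted SPF achieves the same under a uniform one-direction condition (Theorem~\ref{thm:linear}).
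\item The mean-curvature threshold cannot be lowered for any nondegenerate isotropic filter in the sense of Definition~\ref{def:filter}. Below it, the travel time can be exponential. The CBF-QP filter can be exponentially slow even among disks (Theorem~\ref{thm:exp}).
\item For suitable potentials, the one-direction condition does not ensure that SPF converges. Two arbitrarily slow obstacles can carry an open set of robots to infinity when $n\ge3$ (Theorem~\ref{thm:moving}). For $n\ge5$ there is a static counterexample, so the AGAS assertion of \cite[Theorem~3]{SB} needs an additional hypothesis (Proposition~\ref{prop:static}).
\item For $n\neq4$ and a connected static free space with compact boundary, a globally stabilizing potential satisfying the one-direction condition exists exactly when the boundary of each obstacle carries its fundamental group (Theorem~\ref{thm:top}).
\end{enumerate}
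Sections~\ref{sec:not} and~\ref{sec:prob} fix the setting. Section~\ref{sec:main} contains the results and proofs, Section~\ref{sec:ex} gives analytical examples, and Section~\ref{sec:con} lists what remains open.

\section{Notation}\label{sec:not}
Throughout, $n\ge2$ and smooth means $\mathcal C^\infty$. We write $\mathcal B(x,r)$ for the open ball, $\vol$ for Lebesgue measure, and $\mathbf H_f$ for the spatial Hessian of $f$. The largest eigenvalue of a symmetric matrix $S$ is $\Lambda(S)$, and $\cond J=\|J\|\|J^{-1}\|$. When convenient, $x=(y,z)\in\R^{n-1}\times\R$, with $e_n$ the unit vector in the $z$ direction. The closed-loop flow from time $0$ to time $t$ is $\Phi_t$.

\section{Problem formulation}\label{sec:prob}
The robot obeys $\dot x=u$ and its goal is the origin. As in \cite{SB}, its radius and safety margin are absorbed into the obstacles. The resulting free space $\X(t)$ is a closed region with smooth boundary. Let $d(x,t)$ be the signed distance to that boundary, positive in the free space.

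A potential $V$ is \emph{admissible} if it is smooth, positive definite, radially unbounded, and has no critical point other than $0$. The nominal input $\kappa_0=-\nabla V$ then stabilizes the goal globally in the absence of obstacles. All potentials below are admissible. Fix a goal region $\G=\{V\le V_0\}$, with $V_0>0$, and a layer width $\mu>0$.

\begin{assumption}[Regular layer]\label{as:layer}
The function $d$ is continuous, and is smooth in $(x,t)$ near the layer $\{0\le d\le\mu\}$. Moreover, $d>\mu$ on $\G$ at all times.
\end{assumption}

Where they are defined, put
\[
\eta=\nabla d,\quad \Pi=\mathbf I-\eta\eta^\top,\quad v=-\partial_td,\quad
\lambda=\|\nabla V\|,\quad N=\nabla V/\lambda,\quad c=N^\top\eta,\quad s=-\lambda c-v .
\]
Thus $v$ is the normal speed of the obstacle, and $s$ is the rate of change of $d$ under the nominal input.

\begin{assumption}[Bounded geometry]\label{as:bounds}
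There is $B\ge1$ such that $\G\subset\mathcal B(0,B)$ and:
\begin{enumerate}
\item outside $\G$, we have $\lambda\ge1/B$ and $\|\HV\|,\|\nabla^3V\|\le B\lambda$;
\item some smooth increasing function $W$ of $V$ vanishes on $\partial\G$ and satisfies $1\le\|\nabla W\|\le B$ outside $\G$;
\item in the layer, $\|\Hd\|,\|\nabla^3d\|\le B$.
\end{enumerate}
\end{assumption}

The first two items hold for every positive definite quadratic potential, and for every potential that equals a smooth norm outside $\G$. Neither assumption limits the number of obstacles or requires convexity.

The \emph{relative curvature} in the layer is
\[
S=\Pi\,(\Hd-\HV/\lambda)\,\Pi .
\]
In a static environment, the undesired equilibria of SPF form the set $\mathcal E=\{d=0,\ N=\eta\}$. At a point of $\mathcal E$, the Hessian of $V|_{\partial\X}$ is $-\lambda S$. We distinguish two conditions on $\mathcal E$:
\begin{itemize}
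\item the \emph{one-direction condition} $\Lambda(S)>0$, which is the condition of \cite{SB};
\item the \emph{mean-curvature condition} $\tr S>0$.
\end{itemize}
They coincide for $n=2$. By the Hessian interpretation, the first is preserved when $\X$ and $V$ are transported by the same diffeomorphism. For uniform statements we require a margin on the zone
\[
\mathcal Z_\theta=\{0\le d\le\theta,\ c\ge1-\theta\},\qquad 0<\theta\le\mu .
\]
If $\partial\X$ is static and compact, either condition on $\mathcal E$ holds with a positive margin on some $\mathcal Z_\theta$.

\begin{prob}
Let $\tau(x_0)\in[0,\infty]$ be the first time at which the trajectory from $x_0$ enters $\G$. Determine which curvature conditions let a smooth, safe, local feedback bound $\tau$ linearly in the initial distance, outside a small set of initial positions and uniformly in the number of obstacles.
\end{prob}

\section{Main Results}\label{sec:main}
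For $a\in\{\mu,\nu\}$, where $\nu>0$, let $\phi_a$ be smooth, equal to $1$ on $(-\infty,0]$, equal to $0$ on $[a,\infty)$, and strictly decreasing in between. Put $\alpha=\phi_\mu(d)\phi_\nu(s)$. We consider the laws
\begin{equation}\label{eq:law}
\kappa=\kappa_0-\alpha s\,\eta+\phi_\mu(d)(\Pi-M)\nabla V,
\end{equation}
with $\kappa=\kappa_0$ for $d\ge\mu$. The weight $M$ is a smooth symmetric matrix such that $M\eta=0$ and $m_0\Pi\preceq M\preceq\Pi$ for some $m_0>0$.

The choice $M=\Pi$ is the SPF law of \cite{SB}, with $s$ measured relative to the obstacle. The \emph{curvature-weighted SPF} is the choice
\begin{equation}\label{eq:weight}
M=M_\varepsilon:=\tfrac12\,\Pi+\tfrac12\,S\,(S^2+\varepsilon^2\mathbf I)^{-1/2},\qquad\varepsilon>0 .
\end{equation}
It slows the tangential motion in those directions in which the obstacle focuses trajectories.

\begin{proposition}\label{prop:safe}
Under Assumption~\ref{as:layer}, solutions of $\dot x=\kappa$ starting in $\X(0)$ remain in $\X(t)$. Set $P=1-\alpha c^2$ in the layer, and $P=1$, $v=0$ outside it. Then, for $x\ne0$,
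\begin{equation}\label{eq:progress}
N^\top\kappa\le-m_0\lambda P+|v| .
\end{equation}
In a static environment, $V$ is nonincreasing and $\|\kappa\|\le\|\kappa_0\|$.
\end{proposition}
\begin{proof}
The field is smooth near the free space, and $\dot d=(1-\alpha)s$. Where $d\le0$, this equals $(1-\phi_\nu(s))s\ge0$, so $d$ cannot become negative. Next, $N^\top(\Pi-M)N\le(1-m_0)(1-c^2)$ gives
\[
N^\top\kappa\le-\lambda\big[(1-\alpha)c^2+m_0(1-c^2)\big]+|v|,
\]
which implies \eqref{eq:progress}. If $v=0$, then $\kappa=[\mathbf I-\alpha\eta\eta^\top-\phi_\mu(d)(\Pi-M)]\kappa_0$, and the matrix in brackets lies between $0$ and $\mathbf I$.
\end{proof}

Progress is slow only where $P$ is small. The next proof shows that the flow expands volume there, so few initial positions can be delayed for long.

\begin{theorem}[Linear travel time]\label{thm:linear}
Fix $n$, $B$, $\theta$, $g>0$, $\phi_\mu$ and $\phi_\nu$. There are $w_0,C>0$, depending only on these data, with the following property. Let Assumptions~\ref{as:layer}--\ref{as:bounds} hold, let $|v|\le w_0$ in the layer, and suppose that either
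\begin{itemize}
\item[(a)] $M=\Pi$, and $\tr S\ge g$ on $\mathcal Z_\theta$ at all times; or
\item[(b)] $M=M_\varepsilon$ with $\varepsilon=g/(2n)$, and $\Lambda(S)\ge g$ on $\mathcal Z_\theta$ at all times.
\end{itemize}
Then solutions exist for all $t\ge0$, and for all $D,T\ge0$,
\begin{equation}\label{eq:tail}
\vol\{x_0\in\X(0):\|x_0\|\le D,\ \tau(x_0)>T\}\le\exp\big(C(1+D)-T/C\big).
\end{equation}
In particular, the goal is AGAS.
\end{theorem}
\begin{proof}
All constants below depend only on the listed data. We take $w_0\le1/(4B)$, so that $|v|\le\lambda/4$.

\emph{Step 1: the weights.} Put $g_0=g/4$. We claim that in both cases $m_0$ can be chosen uniformly, the spatial derivatives of $M$ are uniformly bounded, and
\begin{equation}\label{eq:trace}
\tr(MS)\ge g_0\quad\text{on }\mathcal Z_\theta .
\end{equation}
Case (a) is immediate. In case (b), $S$ and its first spatial derivatives are bounded by Assumption~\ref{as:bounds}, and $M_\varepsilon$ is a smooth function of $(S,\Pi)$. On a tangential eigenvector of $S$ with eigenvalue $a\in[-2B,2B]$, it acts by
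\[
\sigma(a)=\tfrac12\big(1+a/\sqrt{a^2+\varepsilon^2}\big)\in[\sigma(-2B),1].
\]
We have $a\sigma(a)\ge a/2$ for $a\ge0$, and $a\sigma(a)\ge-\varepsilon/2$ for $a<0$. Hence $\tr(MS)\ge g/2-n\varepsilon/2=g_0$ on $\mathcal Z_\theta$.

\emph{Step 2: the divergence.} Write $\phi=\phi_\mu(d)$, $\phi'=\phi_\mu'(d)$, $\beta(s)=-s\phi_\nu(s)$ and $Q=\Pi-M$. Then $\kappa=-\nabla V+\phi\beta\eta+\phi Q\nabla V$. Since $\|\eta\|=1$, we have $\Hd\eta=0$ and $\eta^\top\partial_t\eta=0$, and hence $\eta^\top\nabla s=-\eta^\top\HV\eta$. Taking the divergence of $Q\eta=0$ gives $(\dv Q)^\top\eta=-\tr(Q\Hd)$. Consequently,
\begin{align*}
\dv\kappa={}&-\Delta V+\phi'\beta-\phi\beta'\,\eta^\top\HV\eta+\phi\beta\,\Delta d\\
&+\phi\big[\tr(Q\HV)-\lambda c\tr(Q\Hd)+(\dv Q)^\top\Pi\nabla V\big].
\end{align*}
As $|\beta|\le2\lambda$ and $\beta'$ is bounded,
\begin{equation}\label{eq:crude}
\dv\kappa\ge-C_1\lambda\quad\text{on }\X(t)\setminus\G .
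\end{equation}
Where $s<0$, we have $\beta=\lambda c+v$ and $\beta'=-1$, and the formula becomes
\[
\dv\kappa=\phi\tr\big(M(\lambda c\,\Hd-\HV)\big)-(1-\phi)\Delta V+(\lambda c+v)\phi'+\phi v\Delta d+\phi(\dv Q)^\top\Pi\nabla V .
\]
If also $c\ge0$, then $1-c\le\sqrt{1-c^2}=\|\Pi N\|$, so
\begin{equation}\label{eq:fine}
\big|\lambda^{-1}\dv\kappa-\tr(MS)\big|\le C_2\big(1-\phi+|\phi'|+\sqrt{1-c^2}+w_0\big).
\end{equation}

\emph{Step 3: expansion where progress is slow.} Let $0<p<\min\{1/4,\,1-\phi_\nu(1/(2B))\}$, and consider a point with $P\le p$. There $\alpha\ge1-p$ and $c^2\ge1-p$. If $c<0$, then $s\ge\lambda/2\ge1/(2B)$, which contradicts $\phi_\nu(s)\ge1-p$. Therefore $c\ge1-p$, $s<0$ and $\phi_\mu(d)\ge1-p$.

As $p\to0$, the last inequality forces $d\to0$ uniformly, and so $\phi'\to\phi'_\mu(0)=0$. Fix $p$ and reduce $w_0$ so that all such points lie in $\mathcal Z_\theta$ and the right side of \eqref{eq:fine} is at most $g_0/2$. By \eqref{eq:trace}, $\dv\kappa\ge\lambda g_0/2$ whenever $P\le p$. Together with \eqref{eq:crude}, this gives
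\[
\dv\kappa\ge\lambda\,(g_0/2-Km_0P)\quad\text{on }\X(t)\setminus\G,\qquad K:=\frac{C_1+g_0/2}{m_0p}.
\]
By \eqref{eq:progress}, $\dot W\le-m_0\lambda P+Bw_0$. After requiring $w_0\le g_0/(4KB^2)$, we obtain
\begin{equation}\label{eq:density}
\dv\kappa-K\dot W\ge\frac{g_0}{4B}\quad\text{on }\X(t)\setminus\G .
\end{equation}

\emph{Step 4: integration.} Outside $\G$ we have $\|x\|-B\le W(x)\le B\|x\|$. The lower bound follows by descending the gradient at unit speed, and the upper bound by moving straight toward $0$. Since $\dot W\le Bw_0$, solutions exist for all time.

Let $\mathcal A$ be the set in \eqref{eq:tail}. Its trajectories avoid $\G$ up to time $T$, and $\Phi_T$ is injective. Liouville's formula and \eqref{eq:density} yield
\[
\int_{\R^n\setminus\G}e^{-KW}\ \ge\ \int_{\mathcal A}e^{-KW(x_0)}\exp\Big(\int_0^T(\dv\kappa-K\dot W)\,dt\Big)dx_0\ \ge\ e^{-KBD+g_0T/(4B)}\vol\mathcal A .
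\]
The left side is at most $\int_{\R^n}e^{-K(\|x\|-B)}dx$, which proves \eqref{eq:tail}. Letting $T\to\infty$ shows that almost every trajectory enters $\G$. Inside $\G$ the closed loop is the nominal one, so the goal is AGAS.
\end{proof}

If $x_0$ has a density at most $p_0$ supported in $\X(0)\cap\mathcal B(0,D)$, then \eqref{eq:tail} gives
\[
\tau\le C^2(1+D)+C\log(p_0/\delta)
\]
with probability at least $1-\delta$. When the nominal speed is bounded, the order $D$ is optimal. For a single static environment, the uniform hypotheses can be dropped.

\begin{corollary}\label{cor:agas}
Let the environment be static, with $\partial\X$ compact, and let Assumption~\ref{as:layer} hold. Under the mean-curvature condition, SPF makes the goal AGAS. Under the one-direction condition, the curvature-weighted SPF does so for all sufficiently small $\varepsilon$. The equilibria need not be isolated.
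\end{corollary}
\begin{proof}
Compactness supplies $\theta$ and a margin $g$, which may be decreased at will. Each sublevel set of $V$ in $\X$ is compact and forward invariant. The bounds of Assumption~\ref{as:bounds} hold on it, with $W$ a multiple of $V-V_0$. Apply the preceding proof, integrating over that sublevel set.
\end{proof}

If $S$ is negative definite on the tangent space at a point of $\mathcal E$, that point is a strict local minimum of $V|_{\X}$, and it traps every safe descent law. Thus, apart from the borderline case, the condition in (b) cannot be weakened for such laws.

We next show that the condition in (a) cannot be weakened for a broad class of laws that do not sense curvature. Let $\G$ be the unit ball and $V(x)=\|x\|$ outside it, so that $\kappa_0=-N$ points to the goal with unit speed.

\begin{definition}[Isotropic filter]\label{def:filter}
An \emph{isotropic filter} is a law $\kappa=F(N,d,\eta)$, with $F$ of class $\mathcal C^2$, such that:
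\begin{enumerate}
\item $F=-N$ for $d\ge\mu$;
\item $F(RN,d,R\eta)=RF(N,d,\eta)$ for every orthogonal matrix $R$;
\item $\eta^\top F\ge0$ for $d=0$;
\item $N^\top F<0$ for $d\ge0$, except when $d=0$ and $N=\eta$.
\end{enumerate}
\end{definition}

By item 2, $F(\eta,d,\eta)$ is parallel to $\eta$. Items 3 and 4 then give $F(\eta,0,\eta)=0$ and $\partial_dF(\eta,0,\eta)=-\gamma\eta$ with $\gamma\ge0$. Item 2 also forces $\partial_NF(\eta,0,\eta)$ to act on $\eta^\perp$ as a scalar $-b$. Differentiating $F(\eta,0,\eta)=0$ shows that $\partial_\eta F$ acts as $b$. The Jacobian at an undesired equilibrium is therefore
\begin{equation}\label{eq:jac}
\nabla\kappa=bS-\gamma\eta\eta^\top .
\end{equation}
We call the filter \emph{nondegenerate} if $b>0$. SPF has $(b,\gamma)=(1,0)$. The CBF-QP filter with barrier $d$ and gain $\gamma>0$ is
\begin{equation}\label{eq:cbf}
\kappa=\kappa_0+\max\{0,-s-\gamma d\}\,\eta .
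\end{equation}
In a static environment it satisfies items 1--4 with $\mu=2/\gamma$. It is only Lipschitz, but it is smooth near $\mathcal E$, where \eqref{eq:jac} holds with $b=1$.

\begin{definition}[Test body]\label{def:body}
A \emph{test body} is a compact obstacle $\K$ whose signed distance is smooth near $\{0\le d\le\mu\}$ and which satisfies:
\begin{enumerate}
\item $d(ze_n)=z$ for $0\le z\le\mu$, and $d(ze_n)\ge\mu$ for $z\ge\mu$;
\item $\Lambda(\Hd)>0$ at every boundary point where $\eta=e_n$;
\item for some $\zeta>0$, the origin is the only such point with $z\le\zeta$.
\end{enumerate}
\end{definition}

A ball with its top at the origin is a test body. More generally, given any numbers $k_1>0$ and $k_2,\dots,k_{n-1}$, consider
\begin{equation}\label{eq:body}
\big\{\tfrac12(z+1)^2+f(y)\le\tfrac12\big\},\qquad f(y)=\sum_i\big(\tfrac12k_iy_i^2+y_i^4\big).
\end{equation}
The function $f$ has finitely many critical points. All have $y_1=0$, and all except $0$ have $f<0$. Hence the boundary of \eqref{eq:body} is smooth, and item 3 holds. Where $\eta=e_n$, the curvature in the $y_1$ direction is $k_1/(1+z)>0$. The positive $z$-axis leaves the body normally and never meets it again. Thus every sufficiently large dilate of \eqref{eq:body} is a test body, and its principal curvatures at $0$ are a positive multiple of $(k_1,\dots,k_{n-1})$.

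\begin{theorem}[Exponential travel time]\label{thm:exp}
Let $V(x)=\|x\|$ outside the unit ball. Consider either
\begin{itemize}
\item[(a)] a nondegenerate isotropic filter and a test body $\K$ with $b\,\Delta d(0)<\gamma$; or
\item[(b)] the filter \eqref{eq:cbf} with $n=2$, and a disk $\K$ of radius greater than $1/\gamma$.
\end{itemize}
There are positive constants $B,g,\theta,\delta_0,c_0,C_0$ such that, for every $m\ge1$, some static environment of $m$ congruent copies of $\K$ has the following properties. It satisfies Assumptions~\ref{as:layer}--\ref{as:bounds}, and $\Lambda(S)\ge g$ on $\mathcal Z_\theta$. Moreover,
\[
\tau\ge c_0e^{c_0m}
\]
throughout a ball of radius $\delta_0$ contained in $\X\cap\mathcal B(0,C_0m)$.
\end{theorem}
\begin{proof}
Choose $L>\zeta+1$ such that $\K$ and its layer lie in $\mathcal B(0,L-1)$. We first study the single obstacle $\K+re_n$, which lies in the shell $r-L\le\|x\|\le r+L$. After translation by $-re_n$, the field $N$ converges smoothly on compact sets to $e_n$ as $r\to\infty$. We include this limit as the case $r=\infty$, where the spheres become horizontal hyperplanes.

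All estimates are uniform in $r\in[r_0,\infty]$, for $r_0$ large. In particular, item 2 of Definition~\ref{def:body} and compactness give uniform $g$ and $\theta$. We extend $\kappa$ inside the obstacle with bounded $\mathcal C^2$ norm in case (a), and bounded Lipschitz norm in case (b).

\emph{Step 1: lingering contracts volume.} By \eqref{eq:jac}, there is $a>0$ such that $\dv\kappa\le-a$ on a neighborhood of $re_n$ of fixed size. At the other free points with $1\le\|x\|\le r+\zeta$, the quantity $-N^\top\kappa$ is bounded below by a positive constant. This follows from compactness of the layer, item 4 of Definition~\ref{def:filter} and item 3 of Definition~\ref{def:body}. Since $\dv\kappa$ is bounded,
\begin{equation}\label{eq:contract}
\dv\kappa\le-a-C\,N^\top\kappa\qquad\text{at free points with }1\le\|x\|\le r+\zeta .
\end{equation}
In case (b), this holds almost everywhere.

\emph{Step 2: every long passage time occurs.} For $u$ on the outer sphere, let $t(u)\in(0,\infty]$ be the time needed to reach the inner sphere. This function is continuous, because the inner sphere is crossed transversally. The trajectory from $u_0=(r+L)e_n$ stays on the axis and converges to $re_n$, so $t(u_0)=\infty$. Choose a cap $\mathcal U$ about $u_0$, of fixed radius, such that all trajectories from the cap of twice that radius reach $\|x\|=r+\zeta$ within a fixed time.

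For $r=\infty$, LaSalle's principle shows that a trajectory from $\mathcal U$ with $t(u)=\infty$ converges to the equilibrium $0$. By \eqref{eq:jac}, this equilibrium has a positive eigenvalue. Its basin therefore has measure zero, by the center-stable manifold theorem \cite{Shub}. So some point of $\mathcal U$ has a finite passage time, and this persists with a uniform bound for large $r$. By the intermediate value theorem, there is $T_0\ge2$ such that every $T\ge T_0$ equals $t(u)$ for some $u\in\mathcal U$.

\emph{Step 3: one passage in case (a).} Fix such a pair $u,T$. Let $\Psi$ be the passage map from the outer to the inner sphere, in normal coordinates centered at $u$ and at its exit point. Put $J=\nabla\Psi(0)$. After increasing $T_0$, there is $A\ge1$, independent of $T$, such that for $\|\xi\|\le e^{-AT}$,
\begin{equation}\label{eq:passage}
|t(\xi)-T|\le\tfrac12,\quad \|\Psi(\xi)-J\xi\|\le e^{AT}\|\xi\|^2,\quad \|J^{\pm1}\|\le e^{AT},\quad |\det J|\le e^{-aT/2}.
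\end{equation}
Indeed, Gronwall's inequality bounds $\nabla\Phi_T$, its inverse and $\nabla^2\Phi_T$ exponentially in $T$. Near both spheres the motion is radial with unit speed, so $\Psi$ is $\Phi_T$ followed by radial projection. This gives the first two estimates.

The matrix $\nabla\Phi_T(u)$ maps $\kappa(u)$ to $\kappa(\Phi_T(u))$, and both vectors are unit normals. It is thus block triangular, with diagonal blocks $1$ and $J$. This gives the third estimate and $|\det J|=\exp\int_0^T\dv\kappa\,dt$. Inequality \eqref{eq:contract} applies after a bounded initial time, and $\int_0^T-N^\top\kappa\,dt=2L$. Hence $|\det J|\le C'e^{-aT}$, which gives the last estimate.

\emph{Step 4: contraction in every direction.} Use $m$ adjacent shells of width $2L$ filling $r_0\le\|x\|\le r_0+2mL$, numbered from the outside. Place one obstacle in each. The layers are disjoint, so the assumptions and the curvature condition hold with constants independent of $m$.

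The orthogonal group preserves the nominal field and the filter, and acts transitively on the orthonormal frames of each sphere. We can therefore position obstacle $j$ so that its reference entry point is the preceding reference exit point. Its passage map is then $\xi\mapsto\Psi_j(R_j\xi)$, where the orthogonal matrix $R_j$ is ours to choose.

Consider a block of $j_0=\lceil4(n-1)(A+1)/a\rceil$ consecutive obstacles, all with the same $T$. Let $E_0=\mathbf I$ and $E_j=J_jR_jE_{j-1}$. Using singular value decompositions, choose $R_j$ to pair the singular values of $E_{j-1}$ in decreasing order with those of $J_j$ in increasing order. The singular values of $E_j$ are the resulting products. The ratio of an earlier product to a later one lies between $1/\cond J_j$ and $\cond E_{j-1}$. By induction, $\cond E_j\le e^{2AT}$, and so
\[
\|E_{j_0}\|\le\cond(E_{j_0})\,|\det E_{j_0}|^{1/(n-1)}\le e^{-2T}.
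\]
Put $A'=5Aj_0+2$ and let $\|\xi_0\|\le e^{-A'T}$. By \eqref{eq:passage} and induction, the successive images satisfy $\|\xi_j\|\le e^{2AjT}\|\xi_0\|\le e^{-AT}$. Summing the propagated quadratic errors gives
\[
\|\xi_{j_0}-E_{j_0}\xi_0\|\le j_0e^{4Aj_0T}\|\xi_0\|^2\le e^{-2T}\|\xi_0\|.
\]
Hence $\|\xi_{j_0}\|\le e^{-(A'+1)T}$. The next block can therefore be built with $(1+1/A')T$ in place of $T$.

Start with $T=T_0$. Every trajectory through the initial cap of radius $e^{-A'T_0}$ then spends time within $1/2$ of
\begin{equation}\label{eq:times}
T_j=T_0(1+1/A')^{\lfloor(j-1)/j_0\rfloor}
\end{equation}
in shell $j$. The points just outside the outermost sphere that flow radially into this cap contain a ball of fixed radius. This proves case (a).

\emph{Step 5: case (b).} Steps 1 and 2, and the first estimate in \eqref{eq:passage}, remain valid. Take an entry arc centered at $u$ of radius $\ell\le e^{-AT}$, and sweep it along the flow for time $1/2$. The swept region has area comparable to $\ell$. Its image under $\Phi_T$ is a union of radial segments of length $1/2$ over the exit arc, so its area is comparable to the length of that arc.

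Liouville's formula holds almost everywhere for Lipschitz fields. By \eqref{eq:contract}, the exit arc thus has length at most $C'e^{-aT}\ell\le e^{-aT/2}\ell$, for large $T_0$. Chaining the obstacles as in Step 4 gives \eqref{eq:times} with $j_0=1$, $A'=2A/a$ and initial radius $e^{-AT_0}$.
\end{proof}

For $n\ge3$, any choice $k_1>0>\sum_ik_i$ in \eqref{eq:body}, after dilation, defeats any given nondegenerate isotropic filter, however small $|\sum_ik_i|$ is. In these same environments, the curvature-weighted SPF needs time $O(m)$ with high probability. In the environments of case (b), SPF itself needs time $O(m)$ with high probability.

When obstacles move, the delay can become permanent. Let $V_\flat$ be an admissible potential that equals, outside the unit ball $\G$ of some smooth norm, that norm. Choose the norm so that $\partial\G$ contains the disk $\{\|y\|\le1,\ z=1\}$. Then $V_\flat=z$ on the truncated cone $\mathcal T=\{z\ge\max(1,\|y\|)\}$.

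\begin{theorem}[Failure under slow motion]\label{thm:moving}
Let $V=V_\flat$. Consider either SPF with $n\ge3$ and a test body obtained by dilating \eqref{eq:body} with $k_1>0>\sum_ik_i$, or the filter \eqref{eq:cbf} with $n=2$ and a disk of radius greater than $1/\gamma$. For every $w>0$, there is a smooth rigid motion of two copies of the body, with $|v|\le w$, under which a nonempty open set of initial positions is carried to infinity. Assumptions~\ref{as:layer}--\ref{as:bounds} hold and $\Lambda(S)\ge g$ on $\mathcal Z_\theta$, with $B,g,\theta$ independent of $w$.
\end{theorem}
\begin{proof}
We may take $w$ small. Put $\omega=w/2$, suppose for now that $V=z$ everywhere, and use the frame moving with velocity $\omega e_n$. For obstacles at rest in this frame, the closed loop is $1+\omega$ times a static filter of the same type, with $\phi_\nu$ replaced by $\phi_\nu((1+\omega)\,\cdot)$ or $\gamma$ by $\gamma/(1+\omega)$. Rescale time to remove this factor.

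Apply the preceding construction with $r=\infty$, using horizontal isometries in place of rotations. It gives an infinite chain of positions $\K_1,\K_2,\dots$ in consecutive slabs, and an open set of trajectories with passage times within $1/2$ of \eqref{eq:times}. Their entry times into slab $j$ differ by $O(j)$. For large $T_0$, they are therefore all in slab $j$ during a common interval $I_j$ of length at least $T_0/2$. Horizontal motion occurs only in the layer, so in slab $j$ they stay within distance $L$ of the axis of $\K_j$. In particular, consecutive axes are at most $2L$ apart.

Start with bodies at $\K_1$ and $\K_2$. During $I_j$, for $j\ge2$, move the body at $\K_{j-1}$ horizontally to distance $3L$ from the axis of $\K_j$. Lower it by $4L$, then slide it horizontally and rotate it about its vertical axis into position $\K_{j+1}$. No reflection is needed, because the body is symmetric under $y_1\mapsto-y_1$.

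During this maneuver, its layer meets neither the trajectories nor the other layer. The trajectories are thus those of the infinite chain. The maneuver has bounded length, so for large $T_0$ it can be done smoothly at speed at most $\omega$ in the original time scale. The bodies keep their vertical direction, which preserves the curvature condition.

By \eqref{eq:times}, only $O(\log(2+t))$ slabs have been crossed by time $t$. In the original frame, the trajectories and both bodies are therefore displaced by $\omega te_n+O(\log(2+t))$. If the construction starts high enough on the $z$-axis, it stays in the interior of $\mathcal T$, where $V_\flat=z$.
\end{proof}

In a static environment with finitely many equilibria, the one-direction condition does imply AGAS, by the center-stable manifold theorem. The statement in \cite[Theorem~3]{SB} also allows continua of equilibria, and in that generality it fails. The example below uses the classical spiraling gradient flow \cite{PdM}. Attracting continua of unstable equilibria were exhibited for general vector fields by Freeman \cite{Freeman}.

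\begin{proposition}\label{prop:static}
For $n\ge5$, there are an admissible potential and a compact smooth static obstacle, with connected free space, that satisfy the one-direction condition but for which SPF is not AGAS for any parameters satisfying Assumption~\ref{as:layer}.
\end{proposition}
\begin{proof}
On $\R^{n-1}$, use polar coordinates $(r,\vartheta)$ in the first two variables and call the others $q_1,\dots,q_{n-3}$. For $r>1$, put $\varrho=1/(r-1)$ and $\xi=\varrho-\vartheta$. The function $f_0=e^{-\varrho/10}(2-\cos\xi)$, extended by zero for $r\le1$, is smooth on $\R^2$. Choose smooth $\chi_1,\chi_2\ge0$ on $\R^2$ with disjoint compact supports, such that on $1\le r\le2$ each depends only on $\vartheta$ and is not identically zero. Let
\[
f=f_0+\sum_ia_iq_i^2,\qquad a_i=A\chi_i-1\ \ (i=1,2),\qquad a_i=1\ \ (i>2).
\]
At every point, $\mathbf H_f$ has a negative diagonal entry.

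For $1<r<2$, the flow $\dot y=-\nabla f$ reads
\[
\dot\varrho=\varrho^4e^{-\varrho/10}\Big(\frac{2-\cos\xi}{10}-\sin\xi\Big),\qquad
r^2\dot\vartheta=e^{-\varrho/10}\sin\xi-\sum_iq_i^2\partial_\vartheta a_i,\qquad
\dot q_i=-2a_iq_i .
\]
Regard $\vartheta$ as a real variable, and start with $\vartheta_0\in(2,3)$ and $\xi\in(1/20,1/5)$. As long as
\begin{equation}\label{eq:boot}
\Big|\sum_iq_i^2\partial_\vartheta a_i\Big|\le e^{-\varrho/10}/100,
\end{equation}
we have $\dot\xi>0$ at $\xi=1/20$ and $\dot\xi<0$ at $\xi=1/5$. So $\xi$ stays between these values, $\varrho\ge2$, and $c_1e^{-\vartheta/10}\le\dot\vartheta\le c_2e^{-\vartheta/10}$ with absolute constants $c_1,c_2>0$. For $i=1,2$, it follows that
\[
|q_i|\le|q_i(0)|\exp\int_{\vartheta_0}^{\vartheta}2e^{t/10}\Big(\frac1{c_1}-\frac{A\chi_i(t)}{c_2}\Big)dt .
\]
The positive term contributes at most $20e^{\vartheta/10}/c_1$. If $\vartheta\ge\vartheta_0+2\pi$, the last full turn of the negative term has size at least a fixed multiple of $Ae^{\vartheta/10}$. For large $A$, therefore, $|q_i|\le C|q_i(0)|\exp(-e^{\vartheta/10})$. If $q(0)$ is small, \eqref{eq:boot} then stays strict for all time. Hence an open set of trajectories remains in $\|y\|\le4$.

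Subtract from $f$ a smooth convex function that vanishes on $\|y\|\le5$ and grows quartically, and add a constant. We obtain a function $h$ that tends to $-\infty$, exceeds $2$ on $\|y\|\le5$, and has a negative Hessian direction everywhere. Let $\varsigma$ be smooth and even, with $\varsigma'>0$ on $(0,\infty)$ and $\varsigma(z)=z$ for $z\ge1$. By Sard's theorem, the constant can be chosen so that $\varsigma(0)$ is a regular value of $h$.

The body $\{\varsigma(z)\le h(y)\}$ is then compact and smooth. Its vertical sections are intervals, so its complement is connected. It satisfies the one-direction condition for the potential $z$, and we translate $V_\flat$ so that it equals $z$ plus a constant on a large ball containing the body.

Pull back the body and the potential by a diffeomorphism, supported in that ball, that equals $(y,z)\mapsto(y,z+h(y))$ on $\{\|y\|\le5,\ |z|\le1\}$. Admissibility and the one-direction condition are preserved. Near $\{\|y\|\le4,\ z=0\}$, the new obstacle is $\{z\le0\}$ and the new potential is $z+f(y)$ plus a constant. There SPF gives $\dot y=-\nabla f(y)$, with $z\ge0$ nonincreasing. An open set of trajectories therefore stays there forever.
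\end{proof}

It remains to decide when reshaping the potential can produce the one-direction condition. Let $\X$ be static and connected, with compact boundary and with $0$ in its interior. Let $\Ob_1,\dots,\Ob_m$ be the components of the closure of $\R^n\setminus\X$ in $\mathbb S^n=\R^n\cup\{\infty\}$, so that an outer wall also counts as an obstacle. Each $\partial\Ob_i$ is connected, by Jordan--Brouwer separation.

We use three known facts about a compact smooth domain $\Ob\subsetneq\mathbb S^n$.
\begin{itemize}
\item[(H1)] If $n\ge5$ and the pair $(\Ob,\partial\Ob)$ is $1$-connected, then $\Ob$ has a handle decomposition with all indices at most $n-2$. This is the dual form of Wall's geometric connectivity theorem \cite{Wall}.
\item[(H2)] If $n=3$ and $\partial\Ob$ is connected, then $\pi_1(\partial\Ob)\to\pi_1(\Ob)$ is onto exactly when $\Ob$ is a handlebody, that is, a ball with $1$-handles attached. This is a standard consequence of the loop theorem and Alexander's theorem \cite{Hempel}.
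\item[(H3)] If $\Ob\subset\R^n$ has a handle decomposition with all indices at most $n-2$, a compactly supported isotopy carries it to a domain whose boundary has positive mean curvature \cite{LM}.
\end{itemize}

\begin{theorem}[Existence of a suitable potential]\label{thm:top}
For such a free space and $n\ne4$, the following are equivalent.
\begin{itemize}
\item[(i)] Some admissible potential satisfies the one-direction condition.
\item[(ii)] For some admissible $V$, a dense set of points of $\X$ can be joined to the goal by paths in $\X$ along which $V$ is nonincreasing.
\item[(iii)] The map $\pi_1(\partial\Ob_i)\to\pi_1(\Ob_i)$ is onto for every $i$.
\end{itemize}
For $n=3$, (iii) says that every $\Ob_i$ is a handlebody. The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) also hold for $n=4$.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) follows from Corollary~\ref{cor:agas} and Proposition~\ref{prop:safe}, with $\mu$ and $\G$ small.

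(ii)$\Rightarrow$(iii). Put $U_a=\{V<a\}$, which is connected. Each component of $\X\cap U_a$ is open in $\X$, so by (ii) it contains the goal. Thus $\X\cap U_a$ is connected.

Fix $\Ob=\Ob_i$, and enlarge it to an open set $\Ob^+$ by a thin collar in $\X$ away from $0$. Take the connected covering of $\Ob^+$ associated with the image of $\pi_1(\partial\Ob)$. The collar has a homeomorphic lift. Glue $\mathbb S^n\setminus\Ob$ to the covering along this lift. The result is a connected Hausdorff manifold $Y$ with a local homeomorphism $\pi:Y\to\mathbb S^n$. The map $\pi$ is the given covering over $\Ob^+$, is one-to-one over the complement of $\Ob^+$, and has a natural section $\iota$ over $\mathbb S^n\setminus\operatorname{int}\Ob$.

It suffices to find a continuous section over $\mathbb S^n$. Its image would be open and compact, hence all of $Y$, so the covering would have one sheet.

Two sections over a connected set coincide if they agree at one point. A section over $U_a$ must send $0$ to $\iota(0)$. It is therefore unique, and it equals $\iota$ on $\X\cap U_a$, and hence on $U_a\setminus\Ob$. Sections exist for small $a$. By uniqueness, a section $\sigma$ exists over $U_{a_*}$, where $a_*$ is the supremum of such $a$.

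Suppose that $a_*<\infty$ and $V(x)=a_*$. Since $\nabla V(x)\ne0$, the point $x$ has arbitrarily small neighborhoods that meet $U_{a_*}$ in a nonempty connected set. If $x\notin\Ob$, then $\iota$ extends $\sigma$ near $x$. If $x\in\Ob$, choose the neighborhood evenly covered; then $\sigma$ lies in one sheet and again extends. So $\sigma$ extends to the compact set $\{V\le a_*\}$. A section of a local homeomorphism over a compact subset of a manifold extends to a neighborhood, which contradicts the choice of $a_*$. Hence $\sigma$ is defined on $\R^n$. It extends over $\infty$ by the same argument, since a punctured ball is connected.

(iii)$\Rightarrow$(i). Each $\Ob_i$ has a handle decomposition with indices at most $n-2$, by (H1) or (H2), or because it is a disk when $n=2$. The inversion $x\mapsto x/\|x\|^2$ maps their union to a compact domain in $\R^n$. By (H3), a compactly supported diffeomorphism $\Theta$ gives this domain a boundary of positive mean curvature. Define
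\[
\tilde x=\Theta(x/\|x\|^2)-\Theta(0),\qquad V(x)=\|\tilde x\|^{-2},\qquad V(0)=0 .
\]
Near the goal, $V(x)=\|x\|^2/(1-2\Theta(0)^\top x+\|\Theta(0)\|^2\|x\|^2)$, which is smooth. There is no other critical point, and $V\to\infty$ as $\|x\|\to\infty$. So $V$ is admissible.

We check the one-direction condition in the coordinates $\tilde x$. At an undesired equilibrium, the outward normal of the obstacle is $-\tilde x/\|\tilde x\|$. Some tangent direction has normal curvature $k>0$. Along a unit-speed boundary curve in that direction, $\|\tilde x\|^2/2$ has first derivative $0$ and second derivative $1+k\|\tilde x\|>0$. Hence $V|_{\partial\X}$ has a negative Hessian direction, as required.
\end{proof}

\begin{rem}[Scope]
The curvature-weighted law needs a measurement of $\Hd$ and a lower bound on the margin $g$. With moving obstacles, both laws need $v$. The lower bounds concern noise-free dynamics and precisely placed obstacles, and they do not cover laws with memory or laws that may increase $V$ in a static environment. The potential in Theorem~\ref{thm:top} depends on the environment, so that theorem describes what reshaping can achieve without giving an online procedure.
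\end{rem}

\section{Examples}\label{sec:ex}
\emph{Sphere worlds.} Let $V=\|x\|^2/2$, and let the obstacles be balls with radii in $[\rho_1,\rho_2]$, where $\rho_1>0$, satisfying Assumption~\ref{as:layer}. Near a ball of radius $\rho$,
\[
S=\big((\rho+d)^{-1}-\|x\|^{-1}\big)\Pi .
\]
The center $x-(\rho+d)\eta$ is at least $\rho+d$ from the goal, which gives $\|x\|\ge2c(\rho+d)$. With $\theta=\min(\mu,1/4)$, we get $\tr S\ge(n-1)/(3(\rho_2+\mu))$ on $\mathcal Z_\theta$. So SPF satisfies \eqref{eq:tail} in all such worlds with the same constants, including when the balls drift slowly.

\emph{Rings.} A solid torus in $\R^3$ with core radius $R_1$ and tube radius $R_2<R_1$ has one principal curvature equal to $1/R_2$. The minimum of the other is $-1/(R_1-R_2)$. Keep $V=\|x\|^2/2$, and take congruent rings that satisfy Assumption~\ref{as:layer} and lie sufficiently far from the goal. If $R_1>2R_2$, Theorem~\ref{thm:linear}(a) applies in every orientation, even to linked rings. Theorem~\ref{thm:linear}(b) applies without that inequality.

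\emph{A knotted tunnel.} Drill a tunnel tied in a trefoil through a solid ball. The boundary of the resulting obstacle is a torus, whose fundamental group is abelian, while the obstacle has the nonabelian trefoil group. By Theorem~\ref{thm:top}, no safe controller reaches the goal from almost every position while keeping a fixed admissible potential nonincreasing, even with a complete map.

\section{Conclusion}\label{sec:con}
For SPF under bounded geometry, the relative mean curvature at the undesired equilibria separates two regimes. A uniform positive margin gives linear travel time with high probability and tolerance to slow obstacle motion. A negative value allows exponential delays and, with moving obstacles, divergence. Sensing curvature moves the threshold to the one-direction condition of Smaili and Berkane. For $n\ne4$, topology alone decides whether some admissible potential meets that condition.

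Several cases remain open: the travel time when $\tr S=0$, the static AGAS assertion for SPF with continua of equilibria in dimensions three and four, and the implication (iii)$\Rightarrow$(i) of Theorem~\ref{thm:top} in dimension four. We have also not optimized the constants or the admissible obstacle speed in Theorem~\ref{thm:linear}.

\end{document}
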